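# Limits of Improving the Statistical Privacy of the Mean by Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In statistical privacy an adversary knows how the entries of a database are distributed, but does not know their values. Breutigam and Reischuk have modeled sampling techniques as random templates and have proved amplification bounds for three standard techniques. We ask what the best of all techniques can achieve. The query is the mean of $n$ i.i.d. entries ranging from $0$ to $1$. Samples are nonempty and chosen independently of the data, and only the answer is released.

Suppose that the entries are binary or have a density, and that $(\log n)/n\ll\varepsilon\ll n^{-1/2}$ and $\delta\le n^{-3}$. In case of a density suppose also that $\log(1/\delta)=o(\varepsilon n)$. Then the smallest mean squared error is $(2+o(1))/(\varepsilon n)^2$, and a Pólya urn with a random initial weight attains it. The three standard techniques are worse by a factor $\Omega(\min\{\log(1/\delta),\varepsilon n\})$ at every sampling rate up to $1$.

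For uniform entries and fixed $\varepsilon>0$ we also determine the smallest $\delta$ that any technique can reach. It is
$$\exp\Big(-n\Big(\frac{\varepsilon}{1-e^{-\varepsilon}}-1\Big)+o(n)\Big).$$
Sampling without replacement attains this exponent with a random sample size, but with no fixed rate.

**Keywords:** statistical privacy · sampling · lower bounds · privacy utility tradeoff

## 1 Introduction

If an adversary is uncertain about the other entries of a database, even an exact answer can protect an individual. This idea underlies noiseless and distributional privacy [6,5] and the *statistical privacy* (SP) of Breutigam and Reischuk [9]. In [10] these authors extend the coupling method of Balle et al. [4] from differential privacy (DP) to SP. They bound the amplification obtained by sampling without replacement, Poisson sampling and sampling with replacement. They ask when sampling helps, and they leave a closer analysis of the privacy utility tradeoff open.

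Their framework allows any distribution on sequences of indices as a sampling technique. A limit on improving their results therefore has to cover arbitrary sample sizes, multiplicities and dependencies. We prove such limits for the mean of i.i.d. entries in $[0,1]$, which includes the property queries of [9,10], and we construct techniques that meet them.

We obtain the following results.

- For $\varepsilon\to0$, $\varepsilon n\to\infty$ and $\delta\le n^{-3}$, every technique estimates the expectation of an entry with mean squared error at least $(2-o(1))/(\varepsilon n)^2$ (Theorem 1). This is the error of the Laplace mechanism.
- For entries that are binary or have a density, and $(\log n)/n\ll\varepsilon\le1$, a Pólya urn adds error at most $(2+o(1))/(\varepsilon n)^2$. It has $\delta=e^{-\Omega(\varepsilon n)}$, and $\delta=0$ for property queries (Theorem 3).
- The three standard techniques cannot match this. For property queries with $\varepsilon=n^{-1/2}$ and $\delta=0$, their error is larger by a factor $\Omega(\sqrt n)$ (Theorem 2).
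- For a bounded density and $(\log n)/n\ll\varepsilon\le1$, the best $\delta$ is $e^{-\Theta(\varepsilon n)}$, even if accuracy is ignored. For uniform entries and fixed $\varepsilon$ we find its exact exponent, both over all techniques and for each fixed rate of sampling without replacement (Theorems 4–7).

The closest earlier work is [9,10]. The paper [9] gives exact privacy curves for property queries under sampling without replacement, and observes numerically that this sampling behaves like Gaussian noise. Azize and Basu [2] derive a Gaussian limit for the membership leakage of a mean subsampled at a fixed rate. The later paper [11] treats composition by partitioning. These works analyze given techniques, and we know of no earlier SP lower bound that covers all techniques.

In DP, the accuracy of sampling followed by a noisy mechanism is studied in [19,20]. Dong and Özgür [14] optimize over sampling schemes for noisy gradient descent and find that participation counts should be constant. In our setting the sample itself has to supply the noise, and it pays to let its effective size fluctuate strongly.

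Section 2 fixes the notation and Section 3 introduces the urn technique. Section 4 determines the privacy utility tradeoff, and Section 5 the smallest achievable $\delta$. Two density estimates are proved in the appendix.

## 2 Preliminaries

A database consists of $n\ge3$ independent entries $X_1,\dots,X_n$ with a common distribution $\bar\mu$. Its support $W$ satisfies $\{0,1\}\subseteq W\subseteq[0,1]$. We write $p$ and $\sigma^2$ for the expectation and the variance of an entry, and $\bar X$ for the mean of the database. The case $W=\{0,1\}$ corresponds to a property query. The symbols $\Pr_{j,v}$ and $\mathbf E_{j,v}$ indicate that $X_j$ is fixed to $v$. Logarithms are natural, $\varepsilon>0$, and throughout
$$\gamma:=e^\varepsilon-1 .$$

**Definition 1 (Subsampling [10]).** A *template* $\tau$ is a nonempty finite sequence of indices from $\{1,\dots,n\}$, and $|\tau|$ is its length. A *sampling technique* $\mathcal T$ is a random template that is independent of the database. The query is evaluated on the selected entries, and only its value $Y$ is released.

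The *standard techniques* with parameter $1\le m\le n$ are drawing $m$ indices without replacement, drawing $m$ indices with replacement, and Poisson sampling with rate $m/n$ conditioned on a nonempty sample.

Unless stated otherwise the query is the mean. If $a_j$ is the relative frequency of $j$ in $\tau$, then $Y=\sum_j a_jX_j$ and $\sum_ja_j=1$.

**Definition 2 (Statistical Privacy [9]).** $\mathcal T$ achieves $(\varepsilon,\delta)$-SP if for all $j$, all $v,w\in W$ and all measurable $S$,
$$\Pr\nolimits_{j,v}[Y\in S]\le e^\varepsilon\Pr\nolimits_{j,w}[Y\in S]+\delta .$$
The smallest such $\delta$ is denoted by $\Phi_{\mathcal T}(\varepsilon)$.

**Definition 3 (Error and Utility Loss).** The *error* of $\mathcal T$ is $V(\mathcal T)=\mathbf E(Y-p)^2$. Its *utility loss* is $U(\mathcal T)=\mathbf E(Y-\bar X)^2$.

Independence gives
$$V(\mathcal T)=\sigma^2\,\mathbf E\|a\|_2^2,\qquad U(\mathcal T)=V(\mathcal T)-\sigma^2/n. \tag{1}$$

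All our lower bounds apply the privacy condition to a test function and sum over the entries. Such a summation is familiar from fingerprinting arguments [15].

**Lemma 1.** Let $P,Q$ be distributions with $P(S)\le e^\varepsilon Q(S)+\delta$ for all $S$. For every bounded measurable $\varphi\ge0$,
$$\mathbf E_P\varphi-e^\varepsilon\,\mathbf E_Q\varphi\le\min\Big\{\delta\sup\varphi,\ \sqrt{\delta\,\mathbf E_P\varphi^2}\Big\}.$$

*Proof.* The left side is at most $\int\varphi\,d\nu$ for $\nu=(P-e^\varepsilon Q)^+$. This measure has mass at most $\delta$, which gives the first bound. The second follows from $\nu\le P$ and the Cauchy–Schwarz inequality. ∎

## 3 Subsampling with a Pólya Urn

A normal variable with an exponentially distributed variance is Laplace distributed [1]. Sampling noise is roughly normal, with variance inversely proportional to the effective sample size. We therefore give the inverse of this size an exponential distribution.

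The size has to stay hidden, but for a property query the denominator of the answer would reveal it. So we fix the length of the template and vary the multiplicities.

**Definition 4 (Pólya Sampling).** For $\kappa>0$ and $N\in\mathbb N$, the technique $\mathcal P_{\kappa,N}$ has three steps.

1. Draw $1/A$ from the exponential distribution with mean $2/\kappa^2$, conditioned on $A\ge\kappa$.
2. Draw independent variables $\Gamma_1,\dots,\Gamma_n$ from the Gamma distribution with shape $A/n$ and scale $1$. Put $a^\circ_i=\Gamma_i/\sum_k\Gamma_k$.
3. Draw $N$ indices independently according to $a^\circ$.

We write $Y^\circ=\sum_ia_i^\circ X_i$ for the limit of the answer as $N\to\infty$.

Steps 2 and 3 amount to $N$ draws from a Pólya urn in which each index has initial weight $A/n$ [7]. For $A=n$, step 2 is the Bayesian bootstrap [22]. For binary entries and fixed $A$, the variable $Y^\circ$ is an instance of the Dirichlet mechanism [17]. Privacy from random linear combinations of well spread data also appears in [8], and randomized noise scales are used in [21]. What we need to show is that the mixture in step 1 has the privacy of Laplace noise, including the constant.

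In this section we fix a database $x\in[0,1]^n$ with mean $\bar x$ and variance $s^2(x)=\frac1n\sum_i(x_i-\bar x)^2$. For $y\in[0,1]$ and $|\mathrm{Re}\,z|<1$ let
$$\psi(z)=\frac1n\sum_i\log\big(1-z(x_i-y)\big).$$
Given $A$, the variable $\sum_i\Gamma_i(x_i-y)$ has moment generating function $e^{-A\psi(z)}$.

Suppose that $s^2(x)\ge s_0^2>0$ and $|y-\bar x|\le\eta\le s_0^2/16$. Then $y\in[0,1]$, because $s^2(x)\le\bar x(1-\bar x)$. We have $\psi(0)=0$ and $|\psi'(0)|\le\eta$, and $-\psi''(z)\ge s_0^2/(1+|z|)^2$ for real $z$. Hence $\psi$ has a maximizer $t$ in $(-1,1)$, and $J:=\psi(t)$ satisfies
$$|t|\le\frac{4\eta}{s_0^2}\le\frac14,\qquad \frac{s_0^2\,t^2}{2(1+|t|)^2}\le J\le\eta. \tag{2}$$

**Lemma 2.** Under these assumptions and for sufficiently large $A$, the variable $Y^\circ$ given $A$ has a density $f_A$ that is continuously differentiable in each $x_j$, with
$$f_A(y)=(1+o(1))\sqrt{\frac{A}{2\pi q^2}}\;e^{-AJ},\qquad
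\Big|\frac{\partial f_A(y)}{\partial x_j}\Big|\le\frac1n\Big(\frac{A|t|}{1-|t|}+O(1)\Big)f_A(y).$$
Here $q>0$ does not depend on $A$. The threshold for $A$ and the error terms as $A\to\infty$ depend only on $s_0$.

The proof is in Appendix A.

**Lemma 3.** For all $s_0,\xi>0$ there are $c_0,K_0>0$ such that the following holds for $\kappa,n\ge K_0$. Fix all entries except $x_j$, and assume $s^2(x)\ge s_0^2$ for every $x_j\in[0,1]$. Then for all $v,w\in[0,1]$ and all $S$,
$$\Pr[Y^\circ\in S\mid x_j=v]\le e^{\varepsilon_1}\Pr[Y^\circ\in S\mid x_j=w]+2e^{-c_0\kappa},\qquad \varepsilon_1=\frac{(1+\xi)\kappa}{s_0n}.$$

*Proof.* Let $\eta$ be a small constant and $|y-\bar x|\le\eta$. The density of $Y^\circ$ is $f=\mathbf E_Af_A$, and the density of $A$ is proportional to $A^{-2}e^{-\kappa^2/(2A)}$ on $[\kappa,\infty)$. By Lemma 2, the density of $A$ given $Y^\circ=y$ is proportional to
$$(1+o(1))\,A^{-3/2}\exp\Big(-\frac{\kappa^2}{2A}-JA\Big),\qquad A\ge\kappa,$$
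uniformly as $\kappa\to\infty$.

Let $t\ne0$. Without the factor $1+o(1)$ and the restriction $A\ge\kappa$, this is an inverse Gaussian distribution with
$$\mathbf E A=\kappa/\sqrt{2J},\qquad \mathbf E[1/A]=\sqrt{2J}/\kappa+1/\kappa^2 .$$
By Markov's inequality it gives mass at most $\sqrt{2\eta}+1/\kappa$ to $A<\kappa$. With (2) we obtain
$$\frac{|t|}{1-|t|}\,\mathbf E[A\mid Y^\circ=y]\le\frac{1+o(1)}{1-\sqrt{2\eta}-1/\kappa}\cdot\frac{1+|t|}{1-|t|}\cdot\frac{\kappa}{s_0}.$$
For $t=0$ the corresponding term in Lemma 2 vanishes. Choosing first $\eta$ small and then $K_0$ large, we get in both cases
$$\mathbf E_A\big|\partial f_A(y)/\partial x_j\big|\le\varepsilon_1f(y). \tag{3}$$

Now let $y$ be within $\eta/2$ of the mean of the database with $x_j=v$. For $n\ge2/\eta$, inequality (3) holds for all $x_j\in[0,1]$. Moreover $f(y)$ is positive and bounded in $x_j$, since $\mathbf E\sqrt A<\infty$. By Fubini's theorem $f(y)$ is absolutely continuous in $x_j$, with $|\partial\log f(y)/\partial x_j|\le\varepsilon_1$. So the densities for $v$ and $w$ differ at $y$ by a factor of at most $e^{\varepsilon_1}$.

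It remains to bound the probability of the other answers. Let $r=\eta/2$ and $y=\bar x+r$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives $\psi(r/2)\ge r^2/4$. Thus
$$\Pr[Y^\circ\ge y\mid A]\le e^{-A\psi(r/2)}\le e^{-\kappa r^2/4}.$$
The lower tail is bounded in the same way, so $c_0=\eta^2/16$ works. ∎

## 4 The Privacy Utility Tradeoff

### 4.1 Arbitrary Sampling Techniques

**Theorem 1.** For every $\bar\mu$, every sampling technique that achieves $(\varepsilon,\delta)$-SP for the mean satisfies
$$V(\mathcal T)\ge\frac{2-n\delta(2+\gamma n)}{\gamma n\,(\gamma n+\sigma^{-2})}.$$

*Proof.* Put $Z=Y-p$. Let $g$ be increasing with $g(0)=0$ and $g(1-p)-g(-p)\le1$. Apply Lemma 1 to the positive part $g^+$ and the negative part $g^-$. Since $Z$ is increasing in $X_j$,
$$\mathbf E_{j,1}g^+(Z)-\mathbf E_{j,0}g^+(Z)\le\gamma\,\mathbf E_{j,0}g^+(Z)+\delta g(1-p)\le\gamma\,\mathbf Eg^+(Z)+\delta g(1-p),$$
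$$\mathbf E_{j,0}g^-(Z)-\mathbf E_{j,1}g^-(Z)\le\gamma\,\mathbf E_{j,1}g^-(Z)-\delta g(-p)\le\gamma\,\mathbf Eg^-(Z)-\delta g(-p).$$
Adding these and summing over $j$ yields
$$\sum_j\big(\mathbf E_{j,1}g(Z)-\mathbf E_{j,0}g(Z)\big)\le\gamma n\,\mathbf E|g(Z)|+n\delta. \tag{4}$$
For $g(z)=z$ the left side is $\sum_j\mathbf Ea_j=1$. Hence $\mathbf E|Z|\ge(1-n\delta)/(\gamma n)$.

Now take $g(z)=z|z|$. As $X_j$ moves from $0$ to $1$, the centered answer runs through an interval of length $a_j$ that contains $Z$. The integral of $g'(z)=2|z|$ over this interval is at least $2a_j|Z|-a_j^2$. By (1) and (4),
$$2\,\mathbf E|Z|-V/\sigma^2\le\gamma nV+n\delta .$$
Inserting the bound for $\mathbf E|Z|$ proves the claim. ∎

### 4.2 The Standard Techniques

The next bound concerns the true privacy curves, so it also limits every sharper analysis of the techniques in [10].

**Theorem 2.** Let $6(\log n)/n\le\varepsilon\le1$ and $0\le\delta\le n^{-3}$, and put $\ell=\min\{\log(1/\delta),\varepsilon n/2\}$. For every $\bar\mu$, every standard technique that achieves $(\varepsilon,\delta)$-SP for the mean satisfies
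$$V(\mathcal T)\ge\frac{\sigma^2\,\ell}{576\,\gamma^2n^2}.$$

*Proof.* We have $\|a\|_2^2\ge1/|\tau|$ and $\mathbf E|\tau|\le2m$, so $V\ge\sigma^2/(2m)$. It suffices to show $m\le288\gamma^2n^2/\ell$. This is clear if $m<16\gamma n$. Assume therefore $m\ge16\gamma n$, and put $\theta=8\gamma n\le m/2$.

Call $\tau$ *good* if $|\tau|\ge m/2$ and $\tau$ contains at least $|\tau|/2$ distinct indices. Without replacement every template is good. For Poisson sampling a Chernoff bound gives failure probability at most $e^{-m/8}$. With replacement the expected number of distinct indices is at least $(1-1/e)m$, and the bounded differences inequality gives failure probability at most $e^{-m/30}$.

In all cases the failure probability is at most $e^{-\ell}\le1/2$. So the technique $\mathcal T'$ obtained by conditioning on a good template achieves $(\varepsilon,\delta')$-SP with
$$\delta'=2(\delta+e^{\varepsilon-\ell})\le8e^{-\ell}.$$

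Let $\varphi=e^{\theta(Y-p)}$ and fix a good template. Then $\mathbf E\varphi\ge1$ and
$$e^{-\theta a_j}\,\mathbf E_{j,1}\varphi=\mathbf E_{j,0}\varphi\le\mathbf E\varphi\le\mathbf E_{j,1}\varphi .$$
Also $\sum_j(1-e^{-\theta a_j})\ge\frac{|\tau|}2(1-e^{-\theta/|\tau|})\ge\theta/4=2\gamma n$. Therefore
$$\sum_j(\mathbf E_{j,1}\varphi-e^\varepsilon\mathbf E_{j,0}\varphi)\ge\Big(\sum_j(1-e^{-\theta a_j})-\gamma n\Big)\mathbf E\varphi\ge\gamma n .$$
Average over $\mathcal T'$. By Lemma 1, some $j$ satisfies $\gamma^2\le\delta'\,\mathbf E_{j,1}\varphi^2$ under $\mathcal T'$.

This second moment is at most twice the expectation of $\varphi^2\,\mathbf 1[|\tau|\ge m/2]$ under $\mathcal T$. Hoeffding's bound on the moment generating function holds with and without replacement [18]. Given the database and a size $|\tau|\ge m/2$, it shows $\mathbf Ee^{2\theta(Y-\bar X)}\le e^{\theta^2/m}$. It also shows
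$$\mathbf E_{j,1}e^{2\theta(\bar X-p)}\le e^{2\theta/n+\theta^2/(2n)}\le e^{1+\theta^2/(2m)}.$$
Together we get $\gamma^2\le48\exp(-\ell+96\gamma^2n^2/m)$. The assumptions imply $\gamma n\ge7$ and $\ell\ge3\log n$. Hence
$$96\gamma^2n^2/m\ge\ell-2\log n\ge\ell/3 .\qquad∎$$

### 4.3 Pólya Sampling

**Theorem 3.** Let the entries be binary or have a density, and let $\zeta>0$. There are $c,K>0$, depending only on $\sigma$ and $\zeta$, such that for $K(\log n)/n\le\varepsilon\le1$ some sampling technique for the mean satisfies
$$U(\mathcal T)\le\frac{2+\zeta}{(\varepsilon n)^2}\qquad\text{and}\qquad\Phi_{\mathcal T}(\varepsilon)\le e^{-c\varepsilon n}.$$
For binary entries one can achieve $\Phi_{\mathcal T}(\varepsilon)=0$ with the same bound on $U$.

*Proof.* Choose $\xi>0$ with $2(1+\xi)^6<2+\zeta$. Put $s_0=\sigma/(1+\xi)$ and $\kappa=\sigma\varepsilon n/(1+\xi)^3$, so that $\varepsilon_1=\varepsilon/(1+\xi)$ in Lemma 3. A large $K$ forces both $n$ and $\kappa$ to be large.

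The variance of a database is at least $(n-1)/n$ times the variance of its entries other than $X_j$. By Hoeffding's inequality for the first two empirical moments, the assumption of Lemma 3 fails with probability $e^{-\Omega(n)}$. For suitable $c$ and $K$, releasing $Y^\circ$ therefore achieves $(\varepsilon_1,\delta_1)$-SP with $\delta_1=e^{-2c\varepsilon n}$. We now pass to finite templates.

*Entries with a density.* Fix $i\ne j$. Condition on $a^\circ$, on an infinite sequence of draws in step 3, and on all entries except $X_i$. Then $Y=a_iX_i+r$ and $Y^\circ=a_i^\circ X_i+r^\circ$ with $a_i^\circ>0$. Both $|a_i-a_i^\circ|$ and $|r-r^\circ|$ are at most $\|a-a^\circ\|_1$, which tends to $0$ almost surely as $N\to\infty$.

Translations and dilations act continuously on $L^1$. By dominated convergence, the total variation distance of $Y$ and $Y^\circ$ under $\Pr_{j,v}$ tends to $0$, uniformly in $j$ and $v$. Choose $N\ge n^3$ so that this distance is at most $\delta_1$. Then $\mathcal T=\mathcal P_{\kappa,N}$ has $\Phi_{\mathcal T}(\varepsilon)\le(2+e)\delta_1\le e^{-c\varepsilon n}$.

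*Binary entries.* Let $N=n^3$. Given the database and $a^\circ$, the number $NY$ is binomial with parameters $N$ and $Y^\circ$. So $Y$ is a postprocessing of $Y^\circ$, and $\mathcal P_{\kappa,N}$ achieves $(\varepsilon_1,\delta_1)$-SP.

We remove $\delta_1$ by the known device of mixing in a distribution with full support (see for example [3]), here generated by sampling. The technique $\mathcal R$ picks two distinct random indices and a uniform $k\in\{0,\dots,N\}$. It takes the first index $k$ times and the second one $N-k$ times.

Let $R$ be the distribution of its answer given that $j$ is not picked. Each of the $N+1$ answers has $R$-probability at least $2\sigma^2/(N+1)$. Given that $j$ is picked, averaging over $X_j$ yields $R$ again, and each value of $X_j$ has probability at least $\sigma^2$. Hence the answer distribution $R_v$ for $X_j=v$ satisfies
$$(1-2/n)\,R\le R_v\le\big(1+2/(n\sigma^2)\big)R .$$
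For large $K$, the technique $\mathcal R$ thus achieves $(\varepsilon_1,0)$-SP.

Let $\mathcal T$ use $\mathcal R$ with probability $n^{-3}$ and $\mathcal P_{\kappa,N}$ otherwise. It achieves $(\varepsilon_1,\delta_1)$-SP, and each answer has probability at least $\sigma^2n^{-6}/2$ under each $\Pr_{j,w}$. So all likelihood ratios are at most $e^{\varepsilon_1}+2\delta_1n^6/\sigma^2$. For large $K$ this is at most $e^\varepsilon$, because $\delta_1\le n^{-2cK}$ and $\varepsilon-\varepsilon_1\ge1/n$.

*Utility.* The second moments of the Dirichlet distribution give
$$\mathbf E\big[\|a^\circ\|_2^2\mid A\big]=\frac{A/n+1}{A+1}\le\frac1n+\frac1A ,$$
and $\mathbf E[1/A]\le2/\kappa^2$. Step 3 adds at most $1/N$ to $\mathbf E\|a\|_2^2$, and mixing with $\mathcal R$ adds at most $n^{-3}$. By (1),
$$U(\mathcal T)\le\frac{2\sigma^2}{\kappa^2}+\frac{2\sigma^2}{n^3}\le\frac{2+\zeta}{(\varepsilon n)^2}.\qquad∎$$

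Theorems 1–3 and (1) together give the tradeoff.

**Corollary 1.** Fix a distribution $\bar\mu$ that is binary or has a density. Let $n\to\infty$ with $(\log n)/n\ll\varepsilon\ll n^{-1/2}$ and $\delta\le n^{-3}$. In case of a density assume $\log(1/\delta)=o(\varepsilon n)$. Then the infimum of $U(\mathcal T)$ over all techniques achieving $(\varepsilon,\delta)$-SP for the mean is
$$\frac{2+o(1)}{(\varepsilon n)^2}.$$
Every standard technique with this privacy is worse by a factor $\Omega(\min\{\log(1/\delta),\varepsilon n\})$. Both statements also hold for $V(\mathcal T)$.

For $n^{-1/2}\ll\varepsilon\le1$, Theorem 3 gives $V=(1+o(1))\sigma^2/n$, which is asymptotically the error of the exact answer. For property queries with $\delta=0$, the standard techniques have $V=\Omega(1/(\varepsilon n))$. So throughout the range of Theorem 3 they lose a factor $\Omega(\min\{\varepsilon n,1/\varepsilon\})$ in $V$. At $\varepsilon=n^{-1/2}$ this factor is $\Omega(\sqrt n)$.

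## 5 The Smallest Achievable $\delta$

We now drop all requirements on accuracy and ask how much privacy sampling can give for continuous entries.

### 5.1 Arbitrary Sampling Techniques

Let $L(t)=\mathbf Ee^{-tX_1}$.

**Theorem 4.** If $\bar\mu$ has a density bounded by $B$, then every sampling technique for the mean satisfies
$$\Phi_{\mathcal T}(\varepsilon)\ge\frac1n\,e^{-B(\gamma n+1)/2}.$$

*Proof.* By the reflection $x\mapsto1-x$ we may assume $p\le1/2$. Let $\theta=B(\gamma n+1)$ and $\varphi=e^{-\theta Y}$. We have $L(t)\le B(1-e^{-t})/t$ for $t>0$. For a fixed template this gives
$$\mathbf E_{j,0}\varphi-\mathbf E_{j,1}\varphi=\frac{1-e^{-\theta a_j}}{L(\theta a_j)}\,\mathbf E\varphi\ge\frac{\theta a_j}B\,\mathbf E\varphi .$$
Also $\mathbf E_{j,1}\varphi\le\mathbf E\varphi$. Sum over $j$, average over the templates and apply Lemma 1. The result is
$$n\Phi_{\mathcal T}(\varepsilon)\ge(\theta/B-\gamma n)\,\mathbf E\varphi=\mathbf E\varphi\ge e^{-\theta/2},$$
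where the last step is Jensen's inequality. ∎

So for a fixed bounded density and $(\log n)/n\ll\varepsilon\le1$, the best $\delta$ is $e^{-\Theta(\varepsilon n)}$, and Theorem 3 reaches this order. For uniform entries we can find the exponent exactly. Put
$$E^\star(\varepsilon)=\frac{\varepsilon}{1-e^{-\varepsilon}}-1=\varepsilon+\frac\varepsilon\gamma-1 .$$

Our argument covers other queries as well. Call $F$ a *location query* if, for each sample size, it is continuous, lies between the minimum and the maximum of its real arguments, and commutes with increasing affine maps. Medians and trimmed means are examples.

**Theorem 5.** Let the entries be uniform on $[0,1]$. For all $n$, all $\varepsilon>0$ and every sampling technique,
$$\Phi_{\mathcal T}(\varepsilon)\ge\frac{\gamma}{e\sqrt n}\,e^{-nE^\star(\varepsilon)}\quad\text{for the mean,}$$
$$\Phi_{\mathcal T}(\varepsilon)\ge\frac{\gamma}{e\sqrt n}\Big(\frac2{1+e^\varepsilon}\Big)^n\quad\text{for every location query.}$$

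*Proof.* Let $\delta=\Phi_{\mathcal T}(\varepsilon)$, and let $F_\tau(x)$ be the answer on $x\in\mathbb R^n$ under the template $\tau$. For $s<\theta$ define
$$G(s,\theta)=\mathbf E_\tau\int_{[s,\theta]^n}e^{-F_\tau(x)}\,dx,\qquad H(\theta)=G(0,\theta).$$
Scaling and translating the cube gives
$$H(\theta)=\theta^n\,\mathbf Ee^{-\theta Y},\qquad G(s,\theta)=e^{-s}H(\theta-s).$$
The derivatives $\partial G/\partial\theta$ and $-\partial G/\partial s$ are the sums of the integrals over the upper and the lower faces of the cube. At $s=0$ this reads
$$H'(\theta)=\theta^{n-1}\sum_j\mathbf E_{j,1}e^{-\theta Y},\qquad H(\theta)+H'(\theta)=\theta^{n-1}\sum_j\mathbf E_{j,0}e^{-\theta Y}.$$
Differentiation commutes with $\mathbf E_\tau$, since the integrands are bounded uniformly in $\tau$.

Lemma 1 now gives $H+H'\le e^\varepsilon H'+n\delta\theta^{n-1}$, that is,
$$\big(e^{-\theta/\gamma}H(\theta)\big)'\ge-\frac{n\delta}\gamma\,\theta^{n-1}e^{-\theta/\gamma}.$$
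Since $H(\theta)\le\theta^n$, the function $e^{-\theta/\gamma}H(\theta)$ vanishes at infinity. Integrating from $\theta$ to $\infty$ yields
$$\delta\,n!\,\gamma^{n-1}\ge\theta^ne^{-\theta/\gamma}\,\mathbf Ee^{-\theta Y}\qquad\text{for all }\theta>0. \tag{5}$$

For the mean, convexity of $\log L$ gives $\mathbf Ee^{-\theta Y}=\mathbf E\prod_jL(\theta a_j)\ge L(\theta/n)^n$. Insert $\theta=\varepsilon n$ into (5), and use $\varepsilon L(\varepsilon)=\gamma e^{-\varepsilon}$ and $n!\le e\sqrt n\,(n/e)^n$. This proves the first bound.

For a location query we may assume $\mathbf EY\le1/2$, since the query $1-F(1-x)$ has the same privacy curve. Then $\mathbf Ee^{-\theta Y}\ge e^{-\theta/2}$, and the choice $\theta=\gamma n/(1+\gamma/2)$ in (5) proves the second bound. ∎

Both exponents are $\varepsilon/2+O(\varepsilon^2)$ for small $\varepsilon$.

### 5.2 Sampling without Replacement at a Fixed Rate

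For the rest of this section the entries are uniform, the query is the mean, and $\varepsilon>0$ is fixed. Now $L(t)=(1-e^{-t})/t$. For $t\ge0$ put
$$y(t)=-\frac{L'(t)}{L(t)}=\frac1t-\frac1{e^t-1},\qquad I(t)=-t\,y(t)-\log L(t),$$
with values at $0$ given by continuity. The function $y$ decreases strictly from $1/2$ to $0$. Since $I'(t)=-t\,y'(t)$, the function $I$ increases strictly.

Let $g_m$ be the density of the mean of $m$ entries, and let $g_{m,v}$ be this density when one of them is fixed to $v$. The next lemma is a form of the saddlepoint approximation [13] and is proved in Appendix B.

**Lemma 4.** As $m\to\infty$, uniformly for $v\in[0,1]$ and bounded $t\ge0$,
$$g_m(y(t))=e^{-mI(t)+O(\log m)},\qquad g_{m,v}(y(t))=(1+o(1))\frac{e^{-tv}}{L(t)}\,g_m(y(t)).$$
If at most one of $m$ entries is fixed, their mean lies outside $[y(t),1-y(t)]$ with probability at most $2e^{-mI(t)}/L(t)$.

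Consider a technique that chooses a size $m\ge\lambda_0n$ with probability $\pi_m$ and then samples without replacement, where $\lambda_0>0$ is fixed. Under $\Pr_{j,v}$ its answer has the density $\sum_m\pi_m\big((1-\frac mn)g_m+\frac mng_{m,v}\big)$. By Lemma 4, at the point $y(t)$ this equals
$$(1+o(1))\Big(1-\bar\lambda+\bar\lambda\,\frac{e^{-tv}}{L(t)}\Big)\sum_m\pi_mg_m(y(t)),\qquad \bar\lambda=\frac{\sum_m\frac mn\,\pi_m\,g_m(y(t))}{\sum_m\pi_m\,g_m(y(t))}. \tag{6}$$
Answers above $1/2$ are covered by symmetry.

Note that $e^{-t}/L(t)=1-t\,y(t)$. Up to a factor $1+o(1)$, the largest likelihood ratio at $y(t)$ occurs for the values $0$ and $1$ and equals $r(\bar\lambda,t)$, where
$$r(\lambda,t)=1+\frac{\lambda t}{1-\lambda t\,y(t)} .$$
The function $r$ is continuous on $[0,1]\times[0,\infty)$ and increasing in $\lambda$. The difference $r(\lambda,t)-e^\varepsilon$ has the sign of $\lambda-\Lambda(t)$, where
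$$\Lambda(t)=\frac{\gamma}{t\,(1+\gamma y(t))},\qquad\Lambda(0)=\infty .$$
Since $t\,y(t)=1-t/(e^t-1)$ is increasing, $\Lambda$ decreases strictly to $0$. Also $\Lambda(\varepsilon)=1$. For $\lambda\in(0,1]$ define $t_\lambda\ge\varepsilon$ by $\Lambda(t_\lambda)=\lambda$, and put
$$h(\lambda)=I(t_\lambda).$$
This function is positive, continuous and strictly decreasing.

**Theorem 6.** For uniform entries and fixed $\varepsilon>0$ and $\lambda\in(0,1]$, the mean of $m=\lceil\lambda n\rceil$ entries drawn without replacement has
$$\Phi_{\mathcal T}(\varepsilon)=e^{-n\lambda h(\lambda)+o(n)}.$$

*Proof.* Here $\bar\lambda\to\lambda$. If $t_1<t_\lambda$, then for large $n$ all likelihood ratios on $[y(t_1),1-y(t_1)]$ are below $e^\varepsilon$. Lemma 4 gives $\Phi_{\mathcal T}(\varepsilon)=O(e^{-mI(t_1)})$.

If $t_\lambda<t_1<t_2$, then on $S=[y(t_2),y(t_1)]$ the ratio for the values $0$ and $1$ exceeds $e^\varepsilon$ by a positive constant for large $n$. By (6) and Lemma 4, the set $S$ shows $\Phi_{\mathcal T}(\varepsilon)\ge e^{-mI(t_2)-O(\log n)}$. Let $t_1$ and $t_2$ tend to $t_\lambda$. ∎

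**Lemma 5.** $\int_0^1h(\lambda)\,d\lambda=E^\star(\varepsilon)$.

*Proof.* By Fubini's theorem and $I'=-t\,y'$,
$$\int_0^1h=I(\varepsilon)+\int_\varepsilon^\infty\Lambda(t)I'(t)\,dt=I(\varepsilon)+\int_0^{y(\varepsilon)}\frac{\gamma\,dy}{1+\gamma y}=I(\varepsilon)+\log\frac\gamma\varepsilon .$$
The definition of $I$ gives $I(\varepsilon)=\varepsilon+\varepsilon/\gamma-1-\log(\gamma/\varepsilon)$. ∎

So the exponent in Theorem 5 is the area under $h$, while a fixed rate obtains only the area $\lambda h(\lambda)$ of an inscribed rectangle. Every fixed rate therefore falls short of $E^\star(\varepsilon)$.

For this distribution, Theorem 6 also answers the question from [10] of when sampling helps. A rate $\lambda$ improves the exponent exactly if $\lambda h(\lambda)>h(1)$. As $h$ is decreasing and integrable, $\lambda h(\lambda)\to0$ for $\lambda\to0$. Hence all sufficiently small fixed rates make $\delta$ exponentially *larger* than no sampling at all.

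### 5.3 Sampling with a Random Size

By (6), the privacy loss at an answer is governed by the expected sampling rate given that answer. We choose the distribution of the size so that extreme answers are best explained by small samples.

**Theorem 7.** For uniform entries, the mean query and fixed $\varepsilon>0$,
$$\lim_{n\to\infty}-\frac1n\log\ \inf_{\mathcal T}\Phi_{\mathcal T}(\varepsilon)=\frac{\varepsilon}{1-e^{-\varepsilon}}-1 .$$
The exponent is attained by sampling without replacement with a random size, which equals $n$ with probability at least $1-1/n$.

*Proof.* Theorem 5 shows that no larger exponent is possible. For the construction fix $\lambda_0\in(0,1)$, and put $t_0=t_{\lambda_0}$ and $C(\lambda)=\int_\lambda^1h$. Let
$$\pi_m=n^{-2}e^{-nC(m/n)}\qquad\text{for }\lambda_0n\le m<n,$$
and give the remaining probability, which is at least $1-1/n$, to $m=n$. By Lemma 4, uniformly for $t\in[0,t_0]$,
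$$\pi_m\,g_m(y(t))=e^{-nD_t(m/n)+O(\log n)},\qquad D_t(\lambda)=C(\lambda)+\lambda I(t).$$

Let $\lambda^*=\min\{1,\Lambda(t)\}\in[\lambda_0,1]$ and $\xi>0$. If $\lambda^*+\xi\le\lambda\le1$, then $I(t)=h(\lambda^*)$ and
$$D_t(\lambda)-D_t(\lambda^*)=\int_{\lambda^*}^\lambda\big(h(\lambda^*)-h(s)\big)\,ds .$$
By compactness this is at least a positive constant that does not depend on $t$. The functions $D_t$ are uniformly Lipschitz on $[\lambda_0,1]$. So in (6) the term $m=\lceil\lambda^*n\rceil$ exponentially outweighs all terms with $m/n\ge\lambda^*+\xi$. It follows that $\bar\lambda\le\lambda^*+o(1)$, uniformly in $t$.

Since $r(\lambda^*,t)\le e^\varepsilon$, all likelihood ratios on $[y(t_0),1-y(t_0)]$ are at most $e^\varepsilon+o(1)$. The function $D_{t_0}$ is increasing on $[\lambda_0,1]$, and $D_{t_0}(\lambda_0)\ge C(\lambda_0)$. For every $\varepsilon'>\varepsilon$ and large $n$, Lemma 4 therefore gives
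$$\Phi_{\mathcal T}(\varepsilon')\le\frac2{L(t_0)}\sum_m\pi_me^{-mI(t_0)}=O\big(e^{-nC(\lambda_0)}\big).$$
By Lemma 5, $C(\lambda_0)\to E^\star(\varepsilon)$ as $\lambda_0\to0$.

Now regard $\varepsilon'$ as the given parameter, and let $\varepsilon\uparrow\varepsilon'$ and $\lambda_0\to0$ sufficiently slowly with $n$. Since $E^\star$ is continuous, the resulting techniques attain the exponent $E^\star(\varepsilon')$. ∎

We compare this with Corollary 1 of [10]. That result bounds $\delta$ by $\lambda$ times the privacy curve of $\lambda n$ unsampled entries, evaluated at $\log(1+\gamma/\lambda)$. By Theorem 6 with rate $1$, this bound has the exponent $\lambda I(\log(1+\gamma/\lambda))$. The table lists the best exponents for small $\varepsilon$, with the two maxima evaluated numerically.

| | Limit of exponent$/\varepsilon$ as $\varepsilon\to0$ |
|---|---|
| No sampling | $0$ |
| Bound of [10] at its best fixed rate | $\max_t I(t)/(e^t-1)\approx0.026$ |
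| Sampling without replacement at its best fixed rate | $\max_t I(t)/t\approx0.136$ |
| Best sampling technique | $1/2$ |

## 6 Conclusion

For the mean of i.i.d. bounded entries, the template framework contains techniques that are much stronger than the three standard ones. In the range of Corollary 1, sampling alone reaches the accuracy of the Laplace mechanism and cannot surpass it. For bounded densities it never reaches $\delta=0$, and for uniform entries the best exponent of $\delta$ is $\varepsilon/(1-e^{-\varepsilon})-1$.

Several questions remain. For $\varepsilon$ of order $n^{-1/2}$, our bounds on the error $V$ differ by a factor of up to $2$. For entries with a density, Theorem 3 gives no explicit bound on the length of the template. We also do not know the exact exponent for other densities, or whether some location query attains the second bound of Theorem 5.

## References

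1. Andrews, D.F., Mallows, C.L.: Scale mixtures of normal distributions. J. R. Stat. Soc. B 36 (1974)
2. Azize, A., Basu, D.: Some targets are harder to identify than others: quantifying the target-dependent membership leakage. arXiv:2402.10065
3. Balcer, V., Vadhan, S.: Differential privacy on finite computers. ITCS (2018)
4. Balle, B., Barthe, G., Gaboardi, M.: Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS (2018)
5. Bassily, R., Groce, A., Katz, J., Smith, A.: Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy. FOCS (2013)
6. Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., Thakurta, A.: Noiseless database privacy. ASIACRYPT (2011)
7. Blackwell, D., MacQueen, J.B.: Ferguson distributions via Pólya urn schemes. Ann. Statist. 1 (1973)
8. Blocki, J., Blum, A., Datta, A., Sheffet, O.: The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS (2012)
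9. Breutigam, D., Reischuk, R.: Statistical privacy. arXiv:2501.12893
10. Breutigam, D., Reischuk, R.: Improving statistical privacy by subsampling. arXiv:2504.11429
11. Breutigam, D., Reischuk, R.: Parallel composition for statistical privacy. arXiv:2602.09627
12. Cifarelli, D.M., Regazzini, E.: Distribution functions of means of a Dirichlet process. Ann. Statist. 18 (1990)
13. Daniels, H.E.: Saddlepoint approximations in statistics. Ann. Math. Statist. 25 (1954)
14. Dong, A., Özgür, A.: Less random, more private: what is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072
15. Dwork, C., Smith, A., Steinke, T., Ullman, J., Vadhan, S.: Robust traceability from trace amounts. FOCS (2015)
16. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn. Wiley (1971)
17. Gohari, P., Wu, B., Hale, M., Topcu, U.: The Dirichlet mechanism for differential privacy on the unit simplex. arXiv:1910.00043
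18. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
19. Hu, J., Drechsler, J., Kim, H.J.: Accuracy gains from privacy amplification through sampling for differential privacy. arXiv:2103.09705
20. Miranda-Pascual, À., Parra-Arnau, J., Strufe, T.: The adverse effects of omitting records in differential privacy: how sampling and suppression degrade the privacy–utility tradeoff. arXiv:2601.05180
21. Mohammady, M., et al.: R²DP: a universal and automated approach to optimizing the randomization mechanisms of differential privacy for utility metrics with no known optimal distributions. CCS (2020)
22. Rubin, D.B.: The Bayesian bootstrap. Ann. Statist. 9 (1981)

## A The Density of a Dirichlet Mean

We prove Lemma 2. Integral formulas for Dirichlet means go back to [12], and we derive the one needed here. All constants depend only on $s_0$.

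Put $b_k=x_k-y$, $c_k=b_k/(1-tb_k)$ and $q^2=\frac1n\sum_kc_k^2$. Then $|c_k|\le2$ and $s_0/2\le q\le2$. The equation $\psi'(t)=0$ means $\sum_kc_k=0$. For real $u$,
$$e^{-A\psi(t+iu)}=e^{-AJ}\chi(u),\qquad\chi(u)=\prod_k(1-iuc_k)^{-A/n}.$$

**Estimates for $\chi$.** Concavity of the logarithm gives $\log(1+u^2c_k^2)\ge\frac{c_k^2}4\log(1+4u^2)$. With $u=\omega/(q\sqrt A)$ and $Aq^2\ge32$ it follows that
$$|\chi(u)|\le(1+4u^2)^{-Aq^2/8}\le(1+\omega^2/8)^{-4}. \tag{7}$$
For bounded $\omega$, Taylor expansion gives $\log\chi(u)=-\omega^2/2+O(|\omega|^3/\sqrt A)$. Together with (7) this yields
$$\int\chi\,du=(1+o(1))\sqrt{\frac{2\pi}{Aq^2}},\qquad\int|u|^d|\chi|\,du=O\big(A^{-(d+1)/2}\big)\quad(0\le d\le4). \tag{8}$$
The real part of $\chi$ is even. The argument of $\chi(u)$ is $\frac An\sum_k\arctan(uc_k)$, which is $O(A|u|^3)$ because $\sum_kc_k=0$. Hence
$$\Big|\int u\chi\,du\Big|\le O(A)\int u^4|\chi|\,du=O(A^{-3/2}). \tag{9}$$

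**The density.** Since $x$ is not constant, $Y^\circ$ has a density $f_A$. The sum $T=\sum_k\Gamma_k$ is independent of $Y^\circ$, and $\mathbf E[1/T]=1/(A-1)$.

Consider $S=\sum_k\Gamma_kb_k=T(Y^\circ-y)$. By (7) and Fourier inversion after exponential tilting, $S$ has a continuous density whose value at $0$ is $\frac1{2\pi}\int e^{-A\psi(t+iu)}du$. The same holds with any other real number of modulus at most $1/2$ in place of $t$, because (7) does not use $\sum_kc_k=0$.

At every Lebesgue point $y$ of $f_A$, dominated convergence gives $\Pr[|S|\le r]/(2r)\to f_A(y)\,\mathbf E[1/T]$ as $r\to0$. So a version of the density is
$$f_A(y)=\frac{A-1}{2\pi}\int e^{-A\psi(t+iu)}\,du=\frac{A-1}{2\pi}\,e^{-AJ}\int\chi\,du .$$
The first claim now follows from (8).

**The derivative.** The integral does not depend on the line of integration, so we may keep $t$ fixed while $x_j$ varies. By (7) we may differentiate under the integral sign, and the derivative is continuous. With $\rho(z)=z/(1-zb_j)$ we get
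$$\frac{\partial f_A(y)}{\partial x_j}=\frac{A-1}{2\pi}\,e^{-AJ}\,\frac An\int\rho(t+iu)\chi(u)\,du .$$
On this line $|1-zb_j|\ge1/2$, so $\rho'$ and $\rho''$ are bounded there. Thus $\rho(t+iu)=\rho(t)+iu\rho'(t)+O(u^2)$ for all real $u$. By (8) and (9), the last integral equals $(\rho(t)+O(1/A))\int\chi\,du$. Since $|\rho(t)|\le|t|/(1-|t|)$, the second claim follows. ∎

## B Means of Uniform Entries

We prove Lemma 4. The tilted density $e^{-tx}/L(t)$ on $[0,1]$ has mean $y(t)$. For $t$ in a compact set, its variance $\sigma_t^2$ is bounded away from $0$. Its characteristic function $L(t-iu)/L(t)$ is jointly continuous, has modulus less than $1$ for $u\ne0$, and is $O(1/|u|)$ uniformly in $t$.

The Fourier proof of the local limit theorem [16, XV.5] therefore applies uniformly in $t$. It shows that the density $d_{k,t}$ of a sum of $k$ tilted variables equals $(1+o(1))(2\pi k\sigma_t^2)^{-1/2}$ at all points within distance $1$ of $k\,y(t)$.

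A sum of $k$ uniform variables has density $L(t)^ke^{tz}d_{k,t}(z)$ at $z$. With $y=y(t)$ this gives
$$g_m(y)=m\,e^{-mI(t)}\,d_{m,t}(my),\qquad g_{m,v}(y)=m\,e^{-mI(t)}\,\frac{e^{-tv}}{L(t)}\,d_{m-1,t}(my-v).$$
Since $|my-v-(m-1)y|\le1$, both estimates follow.

If at most one entry is fixed, the sum $S$ of the $m$ entries satisfies $\mathbf Ee^{-tS}\le L(t)^{m-1}$. Markov's inequality gives $\Pr[S\le my]\le e^{-mI(t)}/L(t)$. The upper tail follows by reflection. ∎
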